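# The Critical Depth of Random Hierarchy Models and the Limits of Shallow-to-Deep Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical data are believed to be easy for deep networks because their levels can be learned one after another. For Random Hierarchy Models (RHMs) with $L$ levels and $m$ rules per symbol, Ren, Dandi, Krzakala and Lee (2026) proved this with resources polynomial in $m^L$, under a signal assumption that they verified when the vocabulary grows with the depth. How deep can a random hierarchy be before it stops being learnable in this way?

We answer this for statistical query learners and RHMs in which every string is grammatical. For binary trees with vocabulary size $V$, the critical depth is $e^{\Theta(V^2)}$. Below it, a level-by-level algorithm has cost $m^{O(L)}$. Above it, no such learner does essentially better than trying all grammars, and neither does noisy gradient descent on any architecture. For fixed vocabulary size and branching factor we find the exact exponent of the complexity. Apart from finitely many parameter choices, we also show that fully connected networks of any depth need cost $\exp(d^{\Omega(1)})$ on inputs of length $d$, and that the complexity is $d^{\Theta(\log d)}$ when every node has its own rules.

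## 1 Introduction

The usual account of why depth helps is that a hierarchical task can be solved in stages. The lowest features are slightly correlated with the label, so they can be found first, and each recovered level leaves a shorter hierarchy to learn. Parities show that such correlations can be absent, but this is generally seen as a worst-case phenomenon that random hierarchies avoid.

The Random Hierarchy Model of Cagnetta et al. (2024) is a standard test of this account. It is a random grammar with $L$ levels, vocabulary size $V$, branching factor $s$ and $m$ rules per symbol. The task is to predict the root from the $d=s^L$ leaves. In experiments, deep convolutional and fully connected networks both succeed with about $Vm^L=Vd^{\log m/\log s}$ samples.

Ren et al. (2026) proved a corresponding theorem by *shallow-to-deep chaining*. Each layer learns to predict the label from one patch, and patches with equal predictions are merged. Sample size, width and training time are polynomial in $m^L$, provided patches with different meanings have well-separated predictions. They verify this for random rules when $m\asymp V$ and $L=O(V/\log V)$. This leaves out the regime of constant $m,s$ and growing $L$, which they also single out, and suggests a question: *how deep can a random hierarchy be before it can no longer be learned level by level?*

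We study the saturated case $m=V^{s-1}$, called the maximal case by Cagnetta et al. Its inputs are uniform, so all information about the grammar must come from the labels, as it does in chaining. The cost of a learner is its number of statistical queries divided by their squared tolerance.

**Theorem 1.1** (Informal version of Theorems 4.1–4.4). *For saturated RHMs:*

1. *If $s=2$, cost $m^{O(L)}$ suffices up to depth $e^{cV^2}$. Beyond depth $e^{13V^2}$, beating chance costs essentially as much as trying every grammar.*
2. *For fixed $V,s$, the complexity is $\Lambda^{(1+o(1))L}$ for an explicit $\Lambda\ge V^{m-1}$, and exhaustive search attains it.*
3. *For fixed $(V,s)\ne(2,2)$, noisy gradient descent on a fully connected network needs cost $\exp(d^{\gamma-o(1)})$ for some $\gamma>0$.*
4. *If each node draws its own rules, the complexity is $d^{\Theta(\log d)}$ for all but finitely many fixed $(V,s)$.*

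For $V=2$ and $s=3$, for example, $m^L\approx d^{1.26}$, whereas $\Lambda^L=35^L\approx d^{3.24}$ and $\gamma\approx0.083$. The lower bounds share one mechanism.

**Informal Principle 1.2** (Rare blind gates). *Suppose that (i) some gates, however rare, have an output independent of each single input, (ii) the rules beneath them are unknown, and (iii) errors made there spread to the label. Then partial knowledge of the lower levels yields almost no signal.*

Condition (i) makes a gate square the correlation between the truth and an imperfect guess. Condition (ii) makes every available guess imperfect. Condition (iii) prevents the learner from ignoring the affected part of the input. Most of our work goes into excluding learners that use the known tree and shared rules to guess their way past these gates.

The lower bounds are computational: for fixed $V,s$, exhaustive search learns an RHM to constant error from $O(L)$ samples. For moderate $V$, the critical depth also lies far beyond the experiments. Our results are consistent with the theorem of Ren et al., whose assumption fails at these depths.

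**Organization.** Section 2 defines the models, and Section 3 examines three versions of chaining. Section 4 states the results and sketches the proofs, and Section 5 concludes. Complete proofs are in Appendices A–D.

### 1.1 Related work

**Random Hierarchy Models.** The RHM builds on the hierarchical generative models of Mossel (2016). Cagnetta et al. (2024) observed empirically that removing patch–label correlations by hand restores the curse of dimensionality. We show that random rules eventually remove them unaided. Korchinski, Favero and Wyart (2026) recover unsaturated RHMs below the root without labels, under a separation assumption. Their bound diverges at saturation.

**Lower bounds for hierarchical functions.** Malach and Shalev-Shwartz (2019) learn tree circuits under a local correlation assumption, and note that parities are hard without it. Koehler and Mossel (2022) prove degree and kernel lower bounds for broadcast channels that mix exactly. Closest to us, Li and Mossel (2025) show that a gate with no linear part squares maximal correlation. They deduce a superpolynomial lower bound for fully connected networks when *all* gates have this property, and they prove agnostic lower bounds for more general hierarchies hidden among irrelevant variables. We use their squaring inequality. Our bounds concern uniformly random rules, noiseless labels and a known tree, and come with matching algorithms.

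**Techniques.** Statistical queries are due to Kearns (1998). Lemma A.1 is the standard second-moment argument (Blum et al., 1994; Abbe and Sandon, 2020), and our use of network symmetries follows Abbe and Boix-Adserà (2022). The partitions in Section 4 are Myhill–Nerode classes. Our rank estimates use ideas of Komlós (1967) and Odlyzko (1988), and the shuffling of row pairs used by Cook (2017). The recursion in Appendix D.2 is a variant of Pemantle's min-plus tree (Auffinger and Cable, 2017).

## 2 Setup

**Notation.** The vocabulary is $\mathcal V=\mathbb Z_V$. Norms and inner products refer to uniform measures. Let $\mathcal H\subset\mathbb C^{\mathcal V}$ be the space of zero-sum vectors; the nontrivial characters $\chi$ of $\mathbb Z_V$ form an orthonormal basis of it. We use the orthogonal decomposition $L^2(\mathcal V^n)=\bigoplus_{S\subset[n]}\mathcal H^{\otimes S}$ and write $u_S$ for the components of $u$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

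### 2.1 Random Hierarchy Models

Let $V,s\ge2$, $m=V^{s-1}$ and $d=s^L$. A *patch* is an element of $\mathcal V^s$. A *gate* is a map $\mathcal V^s\to\mathcal V$ that takes each value $m$ times, and $\mathcal G$ is the set of gates.

A *formula* places a gate at each internal node of the complete $s$-ary tree with root on level $0$ and leaves on level $L$. The *height* of a node is $L$ minus its level. On input $x\in\mathcal V^d$, node $v$ computes a symbol $f_v(x)$, and the root computes the label $f(x)$. Let $\mathcal D_f$ be the law of $(x,f(x))$ for uniform $x$. Under this law, the symbols at the roots of disjoint subtrees are independent and uniform.

**Definition 2.1.** We consider three ensembles of formulas.

- In the **RHM**, $g_1,\dots,g_L$ are independent uniform gates, and every node on level $l-1$ carries $g_l$.
- In the **scrambled RHM**, each input token first passes through its own independent uniform permutation of $\mathcal V$.
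- In the **untied RHM**, every internal node carries an independent uniform gate.

The first ensemble is the usual RHM with $m=V^{s-1}$: the rules of a level-$(l-1)$ symbol $\nu$ are the patches in $g_l^{-1}(\nu)$.

For a gate, let $N_i(\nu,a)$ count the patches with $a$ in slot $i$ and output $\nu$. The matrix $N_i/m$ is doubly stochastic. It maps the law of child $i$ to the law of the parent when the other children are uniform. A gate is **blind** if its output is independent of each single input. The *sum gate* $a_1+\dots+a_s$ is blind.

### 2.2 Learner model

A learner knows the ensemble. It adaptively submits $q$ queries $\phi:\mathcal V^d\times\mathcal V\to[-1,1]$, and an oracle returns each mean $\mathcal D_f\phi$ to within $\tau\le1$. The learner then outputs a hypothesis $h$, whose accuracy is $\mathbb P_x[h(x)=f(x)]$. Its **cost** is $(q+1)/\tau^2$.

An ensemble *can be learned with cost $C$* if some learner of that cost has expected accuracy $1-o(1)$ against every oracle. It *needs cost $C$* if every learner of cost at most $C$ has expected accuracy at most $1/V+o(1)$ against some oracle. A statement about its *complexity* asserts both bounds.

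All our lower bounds also hold for *noisy gradient descent*,
$$\theta_{t+1}=\theta_t-\eta_t\big(\mathcal D_f G_t(\theta_t;\cdot)+\xi_t\big),\qquad \xi_t\sim\mathcal N(0,\tau^2I_P).$$
Here $\theta_0\in\mathbb R^P$ is independent of $f$, and $G_t$ is the gradient of any loss, clipped coordinatewise to $[-1,1]$. The loss may change with $t$, as in layerwise training. The cost of $T$ steps is $PT/\tau^2$.

## 3 Warm-up: Three attempts at chaining

**Attempt 1: the first patch.** Ren et al. represent a patch by the law of the label given that the patch occurs first on its level. Take $s=2$. If $g_l(0,\cdot)$ and $g_l(1,\cdot)$ are both permutations, then columns $0$ and $1$ of $N_1$ agree. The patches generated by $0$ and $1$ then get the same representation. This has probability at least
$$(V!)^2(V(V-1))^V/V^{4V}\ge e^{-2V}/4 .$$
So their signal assumption fails w.h.p. once $L\ge e^{3V}$.

**Attempt 2: all patches.** Since the rules are shared, we may look for signal at every position. We will see that some signal then survives much longer. However, a blind $g_l$ makes the label independent of each subtree rooted on level $l$. For $s=2$ the blind gates are the Latin squares, of which there are at least $(V!)^{2V}V^{-V^2}$ (van Lint and Wilson, 2001, Theorem 17.2). Hence
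$$\mathbb P[g\text{ is blind}]\ge e^{-2V^2}.\tag{1}$$

**Attempt 3: patches with context.** We can see through a blind gate by conditioning on further tokens. Let $U_v(k)\subset\mathbb C^{\mathcal V}$ be the span of the conditional laws of $f_v$ given the values of at most $k$ leaves. Define
$$r_v^-=\min\{k:\dim U_v(k)\ge2\},\qquad r_v^+=\min\{k:\dim U_v(k)=V\}.$$
Thus $f_v$ is independent of any set of fewer than $r_v^-$ leaves. If $v$ has gate $g$ and children $v_1,\dots,v_s$, and $g_\#$ denotes push-forward, then independence of the subtrees gives
$$U_v(k_1+\dots+k_s)\supset g_\#\big(U_{v_1}(k_1)\otimes\dots\otimes U_{v_s}(k_s)\big).\tag{2}$$
In particular,
$$r_v^+\le\sum_i r_{v_i}^+,\qquad\text{and}\qquad r_v^+\le r_{v_i}^+\ \text{ if $N_i$ is invertible}.\tag{3}$$
Let $\mathrm{sib}(v)$ consist of the siblings of $v$ and the siblings of its ancestors.

**Lemma 3.1** (Chaining with contexts). *Fix $V,s$. For each $K\ge1$, a learner of cost $e^{O(LK)}$ exactly recovers $f$ for every formula in which $\sum_{w\in\mathrm{sib}(v)}r_w^+\le K$ for all $v$.*

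*Proof.* Call symbols $a,b$ equivalent at $v$ if forcing $v$ to output $a$ or $b$ always gives the same label. The class of $f_v$ is a function of the classes at its children. We learn these functions from the bottom up, using the tokens themselves at the leaves.

Let $\mu$ be a tuple of classes at the children of $v$. For each set $S$ of at most $K$ leaves outside the subtree of $v$, and each $z\in\mathcal V^S$, consider the law of the label given $\mu$ and $x_S=z$. It equals the law obtained by forcing $v$ to output any $a$ in the class determined by $\mu$.

These laws separate inequivalent symbols. Indeed, the law of the label is multilinear in the laws of the $f_w$, $w\in\mathrm{sib}(v)$. Suppose $a$ and $b$ give the same law whenever each $f_w$ is conditioned on at most $r_w^+$ leaves. These conditional laws span $\mathbb C^{\mathcal V}$, so $a$ and $b$ also give the same law when each $f_w$ is deterministic. They are therefore equivalent.

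Given $a$ and $z$, the label is a function of at most $sL(K+1)$ independent uniform symbols, those hanging off the paths from $S\cup\{v\}$ to the root. So the entries of each law are multiples of $V^{-sL(K+1)}$. The conditioning event has probability at least $V^{-s-K}$, which the learner can compute from its tables. Queries of tolerance $V^{-s-K-sL(K+1)}/3$, followed by rounding, therefore give the laws exactly.

Grouping tuples with identical laws gives the classes at $v$. At the root, the laws are point masses on the label. At most $dV^{s+1}(dV+1)^K$ queries are used. ∎

## 4 Complexity results and proof sketch

**Theorem 4.1** (Critical depth). *Let $s=2$ and $m=V\to\infty$, with $L=L(V)$. There is an absolute constant $c>0$ such that:*

*(a) If $L\le e^{cV^2}$, the RHM can be learned with cost $m^{O(L)}$.*

*(b) If $L\ge e^{13V^2}$, its complexity is $|\mathcal G|^{(1+o(1))L}=m^{(1+o(1))m^2L}$.*

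For fixed $V$ we must account for symbols that play identical roles. We identify a partition $\pi$ of $\mathcal V$ with the map sending a symbol to its block. It is *nontrivial* if it has at least two blocks, and *discrete* if all its blocks are singletons.

For a gate $g$, define the partition $g^*\pi$ by putting $a$ and $b$ together when replacing $a$ by $b$ in one slot of a patch never changes $\pi\circ g$. Since $g$ is onto, $g^*\pi$ is nontrivial whenever $\pi$ is. Let $\pi_0$ be discrete and $\pi_l=g_l^*\pi_{l-1}$. This Markov chain on nontrivial partitions has a unique stationary law $\varpi$ (Appendix A.2). Put
$$n_j(\pi)=\frac{(jV)!}{\prod_{B\in\pi}(j|B|)!},\qquad W(\pi)=\frac{n_m(\pi)}{n_1(\pi)},\qquad \log\Lambda=\mathbb E_{\pi\sim\varpi}\log W(\pi).$$

**Theorem 4.2** (Exhaustive search is optimal). *Fix $V,s\ge2$ and let $L\to\infty$. The RHM has complexity $\Lambda^{(1+o(1))L}$.*

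**Remark.** Since $n_m\ge n_1^m$ and $n_1\ge V$, we have $\Lambda\ge V^{m-1}$. So no bound $(m^L)^C$ with a universal $C$ is possible. For $V=2$, $\Lambda=\frac12\binom{2m}{m}$.

**Theorem 4.3** (Learners without weight sharing). *Fix $(V,s)\ne(2,2)$ and let $L\to\infty$. There is $\gamma\in(0,1)$ such that the scrambled RHM has complexity $\exp(d^{\gamma+o(1)})$. The lower bound also holds on the unscrambled RHM for noisy gradient descent on any network that reads the one-hot input only through a fully connected layer with i.i.d. initial weights.*

**Theorem 4.4** (Rules without sharing). *Fix $V,s\ge2$ and let $L\to\infty$. The untied RHM needs cost $d^{\Omega(\log d)}$. For $(V,s)=(2,3)$, and for all but finitely many other pairs, it can be learned with cost $d^{O(\log d)}$.*

### 4.1 Above the critical depth

Run two grammars on the same input. Each blind level squares the maximal correlation between their symbols. So if the labels have correlation even $e^{-L^2}$, the symbols only $o(L)$ levels below the root have correlation extremely close to one. We turn this approximate agreement into exact identities between all the remaining gates. An independent grammar satisfies these with probability at most $\Lambda^{-(1-o(1))L}$. Consequently, no query detects more than a tiny fraction of grammars.

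### 4.2 Below the critical depth

We track the whole subspace of signals that can reach a level from single leaves. A subspace of dimension $r\asymp V$ supplies $2r$ vectors to the next level, $r$ from each child. For their span to have dimension below $r$, order $V$ rows must each satisfy order $V$ linear constraints. This has probability $e^{-\Omega(V^2)}$. Some leaf therefore stays correlated with the label, and a context of $O(L)$ decoded symbols turns this one signal into a test for every relevant distinction.

### 4.3 Removing weight sharing

In the RHM, $r^-$ at the root is $d^{\gamma+o(1)}$, and $r^+$ is not much larger. This gives both halves of Theorem 4.3.

In the untied RHM no whole level is blind near the leaves. However, a $d^{-\epsilon}$ fraction of the nodes near mid-height compute the sum of $\Theta(L)$ unknown subformulas. The signal from beneath them is $e^{-\Omega(L^2)}$, and they are numerous enough to randomize the label. Conversely, $r^+$ has exponential tails, so Lemma 3.1 applies with $K=O(L)$.

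## 5 Conclusion

For saturated binary RHMs, chaining can be extended from depth $O(V/\log V)$ to depth $e^{\Theta(V^2)}$, and no further. With a fixed vocabulary, random rules are therefore not enough to make a deep hierarchy learnable level by level.

Several questions remain. We have not located the critical depth for $s\ge3$, nor obtained the rate $m^{(1+o(1))L}$ throughout the subcritical range. Our lower bounds do not cover unsaturated RHMs, whose inputs carry information of their own, or algorithms outside the two models of Section 2.2.

## A Proof of Theorems 4.1(b) and 4.2: Exhaustive search

### A.1 A criterion for lower bounds

**Lemma A.1.** *Let $f$ be a random formula and $\mathcal E$ an event. Let $\mathcal D_0$ be a fixed distribution under which no hypothesis has accuracy above $a_0$. Suppose that*
$$\mathbb E\big[1_{\mathcal E}(\mathcal D_f\phi-\mathcal D_0\phi)^2\big]\le\beta\quad\text{for every query }\phi.$$
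*Then a learner of cost $C$, against a suitable oracle, has expected accuracy at most $a_0+\mathbb P[\mathcal E^c]+\sqrt{C\beta}+\sqrt\beta$. The same holds for noisy gradient descent.*

*Proof.* Let the oracle answer $\mathcal D_0\phi$ whenever this is allowed. Fix the learner's randomness and consider its run with exact answers from $\mathcal D_0$. By Chebyshev's inequality, the probability that $\mathcal E$ holds and the true run differs is at most $\min\{1,q\beta/\tau^2\}\le\sqrt{C\beta}$.

For gradient descent, the chain rule writes the relative entropy of the $\mathcal D_0$-trajectory with respect to the $\mathcal D_f$-trajectory as
$$\frac1{2\tau^2}\sum_t\mathbb E_0\big\|(\mathcal D_f-\mathcal D_0)G_t(\theta_t;\cdot)\big\|^2 .$$
After multiplication by $1_{\mathcal E}$, its mean is at most $C\beta/2$. By Pinsker's inequality the runs can be coupled with the same failure bound.

In both cases the output $h$ of the reference run is independent of $f$. Applying the assumption to $\phi=1\{h(x)=y\}$ finishes the proof. ∎

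Unless stated otherwise, $\mathcal D_0$ is uniform and $a_0=1/V$. Expand $\phi(x,y)=\sum_\chi\phi_\chi(x)\chi(y)$, so that $\sum_\chi\|\phi_\chi\|^2\le1$. Then $\mathcal D_f\phi-\mathcal D_0\phi=\sum_{\chi\ne1}\mathbb E_x[\phi_\chi(x)\chi(f(x))]$. By Cauchy–Schwarz we may take
$$\beta=V\max_{\chi\ne1}\big\|\mathbb E\big[1_{\mathcal E}\,(\chi\circ f)(\chi\circ f)^*\big]\big\|_{\rm op}.\tag{4}$$

### A.2 Separating pairs

Call a pair of gates $(g,\tilde g)$ **separating** if $\tilde g^*g^*\pi$ is discrete for every nontrivial $\pi$. Such a pair makes the chain forget its starting point. Namely, if $g_{j+1},\dots,g_l$ contain an adjacent separating pair, then
$$g_l^*\cdots g_{j+1}^*\pi=\pi_l\quad\text{for every nontrivial }\pi.\tag{5}$$

**Lemma A.2.** *A separating pair exists for all $V,s\ge2$. For $s=2$, two independent uniform gates form a separating pair with probability $1-o(1)$ as $V\to\infty$.*

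*Proof.* Let $g$ apply to its second input the transposition of $0$ and its first input (the identity if that input is $0$), ignoring any other inputs. For $b\ne0$ and $x\ne b$, we have $g(x,0)=x$ and $g(x,b)=b$. So if $0$ and $b$ shared a block of $g^*\pi$, then $\pi$ would be trivial. Hence $\{0\}$ is a block of $g^*\pi$. Since $g(a,a)=0\ne g(a,b)$ for $a\ne b$, the partition $g^*g^*\pi$ is discrete.

Now let $s=2$, let $g,\tilde g$ be random, and fix $a\ne b$. Consider the graph on $\mathcal V$ with edges
$$\{\tilde g(a,c),\tilde g(b,c)\},\qquad\{\tilde g(c,a),\tilde g(c,b)\},\qquad c\notin\{a,b\}.$$
If all its components have fewer than $V/4$ vertices, then some set $A$ with $3V/8\le|A|\le5V/8$ is crossed by no edge. Fix $A$ and reveal the $4(V-2)$ distinct table entries in turn. Each lies in $A$ with conditional probability $|A|/V+O(1/V)$. Each edge therefore fails to cross with conditional probability at most $34/64+o(1)<0.54$. So, except with probability $2^V\,0.54^{2V-4}=e^{-\Omega(V)}$, there is a component $A_{ab}$ with at least $V/4$ vertices.

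Given $\tilde g$, the gate $g$ maps $A_{ab}\times A_{ab}$ onto $\mathcal V$ except with probability $V(15/16)^V$. Suppose that it does, and that $a,b$ share a block of $\tilde g^*g^*\pi$. Then $A_{ab}$ lies in one block of $g^*\pi$, so $\pi\circ g$ is constant on $A_{ab}\times A_{ab}$, and $\pi$ is trivial. A union bound over $a,b$ completes the proof. ∎

In particular, the discrete partition can be reached from every state of the chain, so $\varpi$ is unique.

### A.3 Comparing two grammars on a single level

Fix two grammars $(g_l)$ and $(g'_l)$ and run both on the same uniform input. Let $(A_l,A'_l)$ be their symbols at a node on level $l$. The pairs at different nodes of one level are i.i.d. and have uniform marginals. Define
$$\rho_l=\max_{\substack{\psi,\psi'\in\mathcal H\\\|\psi\|=\|\psi'\|=1}}\big|\mathbb E\,\psi(A_l)\overline{\psi'(A_l')}\big|,\qquad e_l(\pi)=\min_{\pi':\mathcal V\to\pi}\mathbb P\big[\pi(A_l)\ne\pi'(A'_l)\big].$$

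**Lemma A.3.**

*(a) $\rho_{l-1}\le\rho_l$, and $\rho_{l-1}\le\rho_l^2$ if $g_l$ is blind.*

*(b) Some nontrivial $\pi$ has $e_l(\pi)\le2V^2(1-\rho_l)$.*

*(c) $e_l(g_l^*\pi)\le V^{2s}e_{l-1}(\pi)$ for every $\pi$.*

*Proof.* (a) This is a case of Li and Mossel (2025, Lemma 1.7). The operator $Q\psi=\mathbb E[\psi(A_l)\mid A_l']$ fixes constants, preserves $\mathcal H$, and has norm $\rho_l$ there. So $Q^{\otimes s}$ preserves $\mathcal H^{\otimes S}$ and has norm $\rho_l^{|S|}$ on it. For $\psi\in\mathcal H$, the components of $\psi\circ g_l$ have $|S|\ge1$, and they have $|S|\ge2$ if $g_l$ is blind.

(b) Choose real unit vectors $\psi,\psi'\in\mathcal H$ with $\mathbb E(\psi(A_l)-\psi'(A_l'))^2=2(1-\rho_l)$. Since $\psi$ has variance one, its values span an interval of length at least $2$. Two consecutive values therefore differ by at least $2/V$. Threshold both functions at the midpoint of this gap. The results can differ only if $|\psi(A_l)-\psi'(A'_l)|\ge1/V$. Now apply Markov's inequality.

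(c) Let $\pi'$ attain $e=e_{l-1}(\pi)$, and let $J$ be the law of $(A_l,A_l')$. Call $(a,a')$ *heavy* if $J(a,a')>V^{2s-2}e$. Every symbol $c$ has a partner $c'$ with $J(c,c')\ge V^{-2}$.

Suppose $(a,a')$ and $(b,a')$ are heavy. Fix a slot and symbols $\mathbf c$ for the other slots, with partners $\mathbf c'$. The two grammars see the patches $(a,\mathbf c)$ and $(a',\mathbf c')$ with probability greater than $e$. Therefore $\pi(g_l(a,\mathbf c))=\pi'(g_l'(a',\mathbf c'))$. The same holds with $b$ in place of $a$, so $a$ and $b$ share a block of $g_l^*\pi$.

Map each $a'$ to the common block of its heavy neighbors, or anywhere if it has none. Errors occur only on pairs that are not heavy, whose total mass is at most $V^{2s}e$. ∎

### A.4 Chaining the comparisons

Assume the setting of Theorem 4.1(b) or 4.2. In both, $s$ is fixed and $V\le\sqrt{\log L}$ for large $L$. Put $k=\lceil L^{2/3}\rceil$ and $w=\lceil L^{1/3}\rceil$. Call a grammar **typical** if:

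- at least $\sqrt L$ of $g_1,\dots,g_k$ are blind;
- every $w$ consecutive gates contain an adjacent separating pair.

A gate is blind with probability at least $L^{-2/13}$, by (1) in the first setting and by the existence of the sum gate in the second. Since $2/3-2/13>1/2$, Chernoff's bound and Lemma A.2 show that the grammar is typical w.h.p.

By the definition of $\pi_l$, there is a map $\bar g_l$ on $s$-tuples of blocks with $\pi_{l-1}\circ g_l=\bar g_l\circ\pi_l^{\times s}$. Call $\pi'_l:\mathcal V\to\pi_l$ *admissible* if every block $B$ has $|B|$ preimages. There are $n_1(\pi_l)$ such maps. Consider the identity
$$\pi'_{l-1}\circ g_l'=\bar g_l\circ(\pi_l')^{\times s}.\tag{6}$$
Fix admissible $\pi'_{l-1},\pi'_l$ and let $g_l'$ be uniform. The left side is uniform among the maps in which each block $B$ has $m|B|$ preimages. The right side is one such map, because $\pi'_l$ is $\pi_l$ composed with a permutation. So (6) has probability exactly $1/n_m(\pi_{l-1})$.

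**Proposition A.4.** *For large $L$, a fixed typical grammar $(g_l)$ and a uniformly random grammar $(g_l')$ satisfy*
$$\mathbb E\rho_0\le e^{-L^2}+V!\prod_{l=k+w}^{L-1}W(\pi_l)^{-1}.$$

*Proof.* Suppose $\rho_0\ge e^{-L^2}$. For $j\ge k$, Lemma A.3(a) gives $\rho_0\le\rho_j^{2^{\sqrt L}}$, and hence $1-\rho_j\le L^22^{-\sqrt L}$.

Let $l\ge k+w$. Apply Lemma A.3(b) on level $j=l-w$, and then apply Lemma A.3(c) $w$ times. By (5), the resulting partition is $\pi_l$. So for large $L$,
$$e_l(\pi_l)\le2V^{2+2sw}L^22^{-\sqrt L}<\frac{V^{-s}}{s+1}.$$
Let $\pi_l'$ attain this minimum. The probabilities that $\pi_l(A_l)=B$ and that $\pi'_l(A'_l)=B$ are multiples of $1/V$ and differ by less than $1/V$. Thus $\pi_l'$ is admissible.

For $l>k+w$, consider a node on level $l-1$ and its $s$ children. With probability greater than $1-V^{-s}$, none of these nodes has a disagreement, and then (6) holds at the patch seen by the second grammar. That patch is uniform on $\mathcal V^s$, so (6) holds identically.

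A union bound over the admissible maps now gives
$$\mathbb P[\rho_0\ge e^{-L^2}]\le\prod_{l=k+w}^{L}n_1(\pi_l)\prod_{l=k+w}^{L-1}n_m(\pi_l)^{-1}.$$
Since $n_1(\pi_L)\le V!$, the claim follows. ∎

Let $\mathcal E$ be any set of typical grammars. The operator in (4) has the same norm as the Gram kernel $\langle\chi\circ f,\chi\circ f'\rangle$ on $L^2(\mathcal E,\mathbb P)$. The entries of this kernel are bounded in modulus by $\rho_0$, and its norm is at most its largest absolute row integral. Hence
$$\beta\le Ve^{-L^2}+V\cdot V!\,\max_{\mathcal E}\prod_{l=k+w}^{L-1}W(\pi_l)^{-1}.\tag{7}$$

*Proof of Theorem 4.1(b).* By Lemma A.2 and Markov's inequality, w.h.p. $\pi_l$ is discrete on all but $o(L)$ levels. On those levels $W(\pi_l)=|\mathcal G|/V!=V^{(1-o(1))V^2}$, and $W\ge1$ on the others. Since $L\log|\mathcal G|=o(L^2)$, (7) gives $\beta\le|\mathcal G|^{-(1-o(1))L}$. Apply Lemma A.1 with $C=1/(L\beta)$.

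Conversely, query the accuracy of every grammar with tolerance $1/L$ and return the best. ∎

*Proof of Theorem 4.2.* The ergodic theorem for finite Markov chains gives $\prod_{l<L}W(\pi_l)=\Lambda^{(1+o(1))L}$ w.h.p. The lower bound follows from (7) and Lemma A.1.

For the upper bound, fix a grammar and put $\pi_0'=\pi_0$ and $\pi_L'=\pi_L$. If (6) holds on all levels for some admissible $\pi'_1,\dots,\pi'_{L-1}$, then $f'=f$, by induction from the leaves. Different choices of these maps give disjoint events, because $g'_l$ and $\pi'_l$ determine $\pi'_{l-1}$ through (6). Hence
$$\mathbb P[f'=f]\ge\frac1{V!}\prod_{l<L}W(\pi_l)^{-1}.$$
So w.h.p. the target is among the functions of prior probability at least $\Lambda^{-(1+o(1))L}$. There are at most $\Lambda^{(1+o(1))L}$ of these. Test each with tolerance $1/L$ and return the best. ∎

## B Proof of Theorem 4.1(a): Survival of the signal

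Throughout, $s=2$, $V$ is large, $n=\lfloor V/20\rfloor$ and $r=\lfloor n/2\rfloor$.

### B.1 One step

**Lemma B.1.** *There is $c_0>0$ such that, for every subspace $U\subset\mathbb C^{\mathcal V}$ of dimension $r$, a uniform gate satisfies $\dim(N_1U+N_2U)\ge r$ with probability at least $1-e^{-c_0V^2}$.*

*Proof.* A table with i.i.d. uniform entries is a gate with probability at least $(V^2+1)^{-V}=e^{-o(V^2)}$, since equal counts are the most likely outcome. It therefore suffices to prove the bound for such a table.

*Grouping the symbols.* Choose $n$ disjoint groups of $20$ symbols. For each cell, reveal only which group, if any, contains its entry. The cells of one group form a random bipartite graph on $V+V$ vertices with edge probability $20/V$.

At most $V/1000$ components of this graph have $2000$ or more vertices. The limiting probability that a given vertex lies in a smaller component is at most the extinction probability of a Poisson$(20)$ branching process, which is below $e^{-10}$. So the expected number of components is at most $0.0011V\le r/16$.

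The total number of components over all groups changes by at most $2$ when one cell changes. By McDiarmid's inequality, it is at most $nr/8$ with probability $1-e^{-\Omega(V^2)}$. In that case at least $3n/4$ groups have at most $r/2$ components. Call these groups good.

*Bounding the rank.* Associate with the cell $(a,b)$ the functional $(u,u')\mapsto u_a+u'_b$ on $U\oplus U$. Let $R_\nu$ be the sum of these functionals over the cells with entry $\nu$. Then $\dim(N_1U+N_2U)$ is the dimension of the span of the $R_\nu$.

On $\mathbb C^{2V}$, the common kernel of the functionals of one group has dimension equal to the number of components. So on $U\oplus U$, the functionals of a good group span a space of dimension at least $3r/2$.

Let $\nu$ be the first symbol of a good group. Each cell of that group contributes to $R_\nu$ independently with probability $1/20$, and different groups are independent. Fix a space $Y$ of functionals with $\dim Y<r$. At least $r/2$ cells of the group are linearly independent modulo $Y$. Given the other cells, at most one pattern of contributions from these cells puts $R_\nu$ in $Y$. Hence $\mathbb P[R_\nu\in Y]\le(19/20)^{r/2}$.

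If the dimension is below $r$, then fewer than $n/2$ of the selected $R_\nu$ span all the other selected ones, of which there are at least $n/4$. This has probability at most $2^n(19/20)^{rn/8}=e^{-\Omega(V^2)}$. ∎

### B.2 Many steps

*An informative node on every level.* Take $c=c_0/2$. Put $U_L=\mathcal H$ and $U_{l-1}=N_1^{(l)}U_l+N_2^{(l)}U_l$, where the matrices are those of $g_l$. Since $U_l$ is independent of $g_l$, Lemma B.1 gives $U_0\ne0$ with probability at least $1-Le^{-c_0V^2}=1-o(1)$.

Thus some product $N^{(1)}_{i_1}\cdots N^{(L)}_{i_L}$ is nonzero on $\mathcal H$. Every factor preserves $\mathcal H$, so every initial part of this product is also nonzero on $\mathcal H$. For a node $u$, let $\pi^u$ partition the symbols $a$ according to the law of the label given $f_u=a$. We have shown that every level contains a node $u$ with nontrivial $\pi^u$.

Let $t=2+\lceil\log_2L\rceil$, and let $\epsilon=o(1)$ be the failure probability in Lemma A.2. Every $t$ consecutive gates contain an adjacent separating pair, except with probability $L\epsilon^{\lfloor t/2\rfloor}\le(4\epsilon)^{\lfloor t/2\rfloor}=o(1)$.

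*The learner.* For $l=L,\dots,1$, suppose the learner can compute the *code* of each level-$l$ node. This is its $\pi_l$-block, up to a renaming of blocks, or its token when $l=L$. Put $j=\max\{0,l-1-t\}$.

For each node $u$ on level $j$, and each assignment $z$ of codes to the level-$l$ descendants of $u$, the learner computes the law of the label given $z$. It merges two pairs of codes if substituting one for the other, in any patch position of any such $z$, never changes this law.

*Correctness.* Pairs that produce the same $\pi_{l-1}$-block always give the same label, so they are merged. Suppose instead that two pairs produce symbols $a,b$ in different blocks. Choose $u$ on level $j$ with nontrivial $\pi^u$. Then
$$g_{l-1}^*\cdots g_{j+1}^*\pi^u=\pi_{l-1},$$
by (5) if $j>0$, and because $\pi^u=\pi_0$ if $j=0$. Unwinding the definition of $g^*$ gives a position on level $l-1$ below $u$, and symbols at the siblings along its path to $u$, for which $a$ and $b$ lead to different blocks of $\pi^u$. Gates are onto, so level-$l$ symbols can realize this context. The two pairs are therefore not merged.

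The learner thus obtains the codes on level $l-1$. When $l=1$, the laws reveal the label.

*Cost.* Each $z$ has at most $2^{t+1}\le16L$ entries. Its probability is known to the learner and is at least $V^{-16L}$. Moreover, $z$ determines the $\pi_j$-block of $f_u$, after which the label depends only on $j$ independent uniform symbols. So the entries of each law are multiples of $V^{-j}$. Tolerance $V^{-17L}/3$ and rounding give the laws exactly, using at most $L2^LV^{16L+1}$ queries. The cost is $m^{O(L)}$. ∎

## C Proof of Theorem 4.3: Learners without weight sharing

**The exponent.** Write $r^-(g_i,\dots,g_j)$ for the value of $r^-$ at the root of the grammar with these gates. Scrambling does not change $r^\pm$. We have
$$r^-(g_1,\dots,g_L)\ge r^-(g_1,\dots,g_l)\;r^-(g_{l+1},\dots,g_L).\tag{8}$$
Indeed, conditioning on fewer leaves than the right side changes the laws of fewer than $r^-(g_1,\dots,g_l)$ level-$l$ symbols, and these symbols stay independent. The label therefore stays uniform.

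So $\log_s r^-$ is a superadditive function of blocks of an i.i.d. sequence, bounded by the block length. By Kingman's (1968) theorem, $L^{-1}\log_sr^-(g_1,\dots,g_L)$ converges almost surely to a constant $\gamma\ge\mathbb E\log_sr^-(g_1)>0$. By (3), $r^+$ grows by a factor of at most $s$ per level, and does not grow when the gate copies its first input. Since $r^-\le r^+$, we get $\gamma\le1-1/|\mathcal G|<1$.

**Lower bound.** Fix the grammar, let $\sigma$ be the scrambling, and put $F=\chi\circ f$. The spaces $\mathcal H^{\otimes S}$ are pairwise non-isomorphic irreducible representations of the product of $d$ symmetric groups. Schur orthogonality gives
$$\mathbb E_\sigma|\langle u,F\circ\sigma\rangle|^2=\sum_S\frac{\|u_S\|^2\|F_S\|^2}{(V-1)^{|S|}}.$$
By (4) and Lemma A.1, it suffices to show that w.h.p.
$$\max_S\|F_S\|^2(V-1)^{-|S|}\le\exp(-d^{\gamma-o(1)}).$$
For $V\ge3$, this holds because $F_S=0$ whenever $|S|<r^-(g_1,\dots,g_L)$.

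For $V=2$, write the symbols as signs. Since the gates are balanced, the Fourier coefficient of $F$ at $S\neq\varnothing$ is a product of Fourier coefficients of gates, one for each internal node with a descendant in $S$. If this product is nonzero, at least $r^-(g_1,\dots,g_l)$ of these nodes lie on level $l$. Here $s\ge3$, and w.h.p. some $g_{l+1}$ with $l\ge L-\sqrt L$ is the majority of its first three inputs. All its coefficients have modulus at most $1/2$. Thus $\|F_S\|^2\le4^{-r^-(g_1,\dots,g_l)}$, as required.

The product formula also gives equality in (8) when $V=2$, so then $\gamma=\mathbb E\log_sr^-(g_1)$. Among the $70$ gates with $V=2$ and $s=3$, the blind ones are six signed parities of two inputs and two of three. This gives $\gamma=(6\log_32+2)/70$.

Finally, consider a network as in the theorem. Scrambling permutes the one-hot coordinates, and the same permutation of the first-layer weights undoes it. That permutation preserves the laws of the initialization and the noise, and commutes with clipping. So the accuracy has the same law for $f$ as for $f\circ\sigma$.

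**Upper bound.** Write $r^\pm(h)$ for the values at height $h$. We claim that, whatever the lowest $j$ gates are, some choice of the next $V$ gates gives
$$r^+(j+V)\le s^Vr^-(j).\tag{9}$$
Let $U$ contain the uniform law, with $2\le\dim U<V$. Choose $u\in U\cap\mathcal H$ and $a$ with $u(a)\ne0$. Since $\mathcal H$ is irreducible, some permutation $\kappa$ has $\kappa U\ne U$. Consider the gate that outputs $\kappa(a_2)$ if $a_1=a$, and $a_2$ otherwise. With the other inputs uniform, it pushes $y\otimes y'$ forward to
$$\Big(\sum_by(b)\Big)y'+y(a)(\kappa y'-y').$$
Taking $y=u$ and then $y$ uniform shows that the image of $U\otimes U$ contains $U+\kappa U$, which is larger than $U$. Starting from $U_v(r^-(j))$ and iterating (2) proves (9).

Each block of $V$ levels thus satisfies (9) with conditional probability at least $|\mathcal G|^{-V}$. So w.h.p. every $\lceil\sqrt L\rceil$ consecutive levels contain such a block. By (3), and since $r^-(h)$ is nondecreasing by (8),
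$$\max_h r^+(h)\le s^{\lceil\sqrt L\rceil}r^-(L)=d^{\gamma+o(1)}.$$
Apply Lemma 3.1 with $K=sL\,d^{\gamma+o(1)}$. ∎

## D Proof of Theorem 4.4: Rules without sharing

### D.1 Lower bound

*One subtree.* Let $M_v=\sum_{\chi\ne1}\mathbb E[(\chi\circ f_v)(\chi\circ f_v)^*]$. For a uniform gate $g$, the operator $\mathbb E[(\chi\circ g)(\chi\circ g)^*]$ commutes with all permutations of patches, kills constants and has trace one. It is therefore $1/(V^s-1)$ times the projection onto mean-zero functions. By independence of the subtrees,
$$M_v=\frac{V-1}{V^s-1}\bigoplus_{\varnothing\ne I\subset[s]}\ \bigotimes_{i\in I}M_{v_i}.$$
At a leaf $\|M_v\|=1$, so at height $h$ we have $\|M_v\|\le m^{-h}$.

*Opaque nodes.* Fix a small constant $\delta>0$. Let $h=\lfloor L/2\rfloor$, and choose $k=s^j\in(\delta L/s,\delta L]$. Call a node $u$ of height $h+j$ *opaque* if all gates above height $h$ in its subtree are sum gates. There are fewer than $k$ such gates, so this has probability at least $|\mathcal G|^{-\delta L}$.

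For opaque $u$, the function $\chi\circ f_u$ is a tensor product of $k$ independent functions $\chi\circ f_v$ of height $h$. The operator in (4) for this subtree therefore has norm at most $m^{-hk}$.

*The reference distribution.* Condition on all gates except those of height at most $h$ beneath opaque nodes. Define $\mathcal D_0$ by taking $x$ uniform and letting each opaque node output a fresh uniform symbol.

Pass from $\mathcal D_0$ to $\mathcal D_f$ by restoring one opaque node $u$ at a time. At that step, average the query over everything except the leaves below $u$ and the symbol at $u$. The result is a query for the subtree of $u$ that is independent of its gates. By (4), the step changes the mean of the query by an amount with second moment at most $Vm^{-hk}$. There are at most $d$ steps. So Lemma A.1 applies conditionally, with
$$\beta=d^2Vm^{-hk}=e^{-\Omega(L^2)}.$$

*The reference label is unpredictable.* It remains to show that $\mathbb Ea_0=1/V+o(1)$. Run $\mathcal D_0$ twice with the same input and gates, but independent fresh symbols. Let $p_i$ be the probability, averaged also over the gates, that the runs disagree at a node of height $h+j+i$. Then $|\mathcal G|^{-\delta L}/2\le p_0\le1-1/V$.

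A uniform gate separates two distinct patches with probability $(V^s-m)/(V^s-1)$. Hence
$$p_{i+1}=\Phi(p_i),\qquad\Phi(p)=\frac{V^s-m}{V^s-1}\big(1-(1-p)^s\big).$$
The map $\Phi$ is increasing and strictly concave, and it fixes $0$ and $p_*=1-1/V$. So $p_i$ grows geometrically until it exceeds $p_*/2$, which takes $O(\delta L)$ steps, and then converges to $p_*$. At least $L/3$ levels are available. For small $\delta$, the two labels therefore agree with probability $1/V+o(1)$.

This probability equals $1/V+\mathbb E\sum_y(\mathcal D_0(y\mid x)-1/V)^2$. Hence $\mathbb Ea_0=\mathbb E\max_y\mathcal D_0(y\mid x)=1/V+o(1)$. ∎

### D.2 Upper bound

Let $\epsilon_0,\epsilon_1,\epsilon_2$ be the probabilities that none, exactly one, or at least two of $N_1,\dots,N_s$ are invertible. We prove the upper bound whenever
$$\epsilon_2>s\epsilon_0.\tag{10}$$
For $(V,s)=(2,3)$, the eight blind gates give $\epsilon_0=8/70$. The eight signed majorities and $24$ signed multiplexers give $\epsilon_2\ge32/70$. So (10) holds.

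In general, let $p_{\rm sing}$ be the probability that $N_1$ is singular. Then $\epsilon_0\le p_{\rm sing}$ and $\epsilon_2\ge1-2p_{\rm sing}$. So Lemma D.1 below gives (10) for all but finitely many pairs.

Let $X_h$ be the value of $r^+$ at a node of height $h$, and let $u_h=\mathbb P[X_h>1]$. By (3),
$$u_{h+1}\le\epsilon_0+\epsilon_1u_h+\epsilon_2u_h^2.$$
The right side is increasing and fixes $\epsilon_0/\epsilon_2$. Since $u_0=0$, we get $u_h\le\epsilon_0/\epsilon_2$.

For $\lambda>0$, put $b_h=\mathbb Ee^{\lambda X_h}-e^\lambda$. For $X,X'\ge1$ we have $e^{\lambda\min(X,X')}-e^\lambda\le1\{X'>1\}(e^{\lambda X}-e^\lambda)$. So (3) and the bound on $u_h$ give
$$b_{h+1}\le\Psi_\lambda(b_h),\qquad\Psi_\lambda(b)=\epsilon_0\big((e^\lambda+b)^s-e^\lambda\big)+(\epsilon_1+\epsilon_0)b.$$
Now $\Psi_0(0)=0$, and $\Psi_0'(0)=1-\epsilon_2+s\epsilon_0<1$ by (10). Choose $b_*>0$ with $\Psi_0(b_*)<b_*$, and then $\lambda>0$ with $\Psi_\lambda(b_*)<b_*$. Since $b_0=0$ and $\Psi_\lambda$ is increasing, $b_h\le b_*$ for all $h$.

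The nodes of $\mathrm{sib}(v)$ have disjoint subtrees, so their values of $r^+$ are independent. Hence
$$\mathbb P\Big[\sum_{w\in\mathrm{sib}(v)}r_w^+>K\Big]\le e^{-\lambda K}(e^\lambda+b_*)^{sL}.$$
For a suitable $K=O(L)$, this is $o(1/d)$. A union bound over $v$ and Lemma 3.1 give cost $e^{O(L^2)}=d^{O(\log d)}$. ∎

### D.3 Invertibility of the transition matrix

**Lemma D.1.** *$(s+2)\,p_{\rm sing}<1$ for all but finitely many pairs $(V,s)$.*

*Proof.* We use the balls-into-bins description of Ren et al. Place $m$ balls of each of $V$ colors uniformly into $V$ bins of capacity $m$. The row $R_\nu$ of $N=N_1$ counts the colors in bin $\nu\in[V]$. The probability of a matrix is proportional to $1/\prod_{\nu,a}N(\nu,a)!$, so the law is invariant under transposition and row permutations. All left and right null vectors have zero sum.

*Splitting two bins.* Condition on the pooled contents of two bins, and let $R$ be the row of one of them. Fix a real vector $z$. Suppose the pool contains $t\ge1$ disjoint pairs of balls such that, in each pair, the two colors have different $z$-values. Then
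$$\mathbb P[\langle R,z\rangle=0]\le\theta(t):=\min\{3/4,\ C/\sqrt t\}.\tag{11}$$
To see this, let $Z$ count the pairs that are split between the bins. Each is split with probability $m/(2m-1)>1/2$, and the covariances are $O(m^{-2})$. So $\mathbb P[Z\ge1]>1/2$ and $\mathbb P[Z<t/4]=O(1/t)$.

Given which pairs are split and where all other balls go, the orientations of the split pairs are independent fair signs. By Erdős (1945), a signed sum of $Z$ nonzero reals takes a given value with probability at most $\binom{Z}{\lfloor Z/2\rfloor}2^{-Z}$. This proves (11).

Choose a real $z\ne0$ orthogonal to $R_1+R_2,R_3,\dots,R_V$, as a function of these vectors. It has zero sum. Let $p=\mathbb P[\langle R_1,z\rangle=0]$. If a left null vector $y$ has $y_1\ne y_2$, then $\langle R_1,z\rangle=0$. By symmetry, for all $\nu\ne\nu'$,
$$\mathbb P[\text{some left null vector has }y_\nu\ne y_{\nu'}]\le p.\tag{12}$$

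*The case $s\ge5$.* By Chernoff's bound for the hypergeometric law, the pool of bins $1,2$ contains at least $m/V$ balls of every color, except with probability $Ve^{-m/(4V)}$. Since $z$ is not constant, (11) gives $p\le C\sqrt{V/m}+Ve^{-m/(4V)}$. A nonzero left null vector has two different consecutive entries. So (12) gives $p_{\rm sing}\le Vp=O(V^{2-s/2})$, with an absolute constant. This settles all but finitely many pairs with $s\ge5$.

*The case $s\le4$.* We show that $p_{\rm sing}\to0$ as $V\to\infty$. Group the bins into couples $\{1,2\},\{3,4\},\dots$. Let $\mathcal E$ be the event that each couple misses at most a sixth of the colors, and each color is missing from at most a sixth of the couples.

Since $m\ge V$, any $k$ given colors are all missing from a given couple with probability at most $e^{-2k}$. The same bound holds for one color and $k$ couples. The moment generating functions of the relevant counts, at positive arguments, are thus bounded by those of binomials with parameter $e^{-2}<1/6$. So $\mathcal E$ holds w.h.p.

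Call a nonzero zero-sum vector *flat* if it is constant outside a set $I$ of size $t\le V/5$. We claim that w.h.p. no flat vector is orthogonal to $R_3,\dots,R_V$.

If such a vector exists, take one with minimal $t$. Then $t\ge1$, and all its entries on $I$ differ from the constant. The zero-sum vectors that are constant outside $I$ form a space of dimension $t$. By minimality, those orthogonal to $R_3,\dots,R_V$ form a line, and some $t-1$ of these rows already cut out this line.

Fix $I$ and the indices of those rows. Reveal those rows and the pooled contents of all couples. This determines the line and whether $\mathcal E$ holds. On $\mathcal E$, at most a third of the couples miss more than half of $I$. Discard these, the couple $\{1,2\}$, and the couples containing a revealed row. At least $\frac23\lfloor V/2\rfloor-t\ge V/8$ couples remain. Each contains at least $t/2$ colors in $I$ and at least $t$ outside $I$, and they are split independently. By (11), the claim fails on $\mathcal E$ with probability at most
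$$\sum_{1\le t\le V/5}\binom Vt\binom V{t-1}\theta(\lceil t/2\rceil)^{V/8}.$$
The terms with $t\le t_0$ are at most $V^{2t_0}(3/4)^{V/8}$. The others are at most $4^V(2C/\sqrt{t_0})^{V/8}$. Taking $t_0$ to be a large constant proves the claim.

So w.h.p. $z$ takes no value more than $4V/5$ times, and the couple $\{1,2\}$ contains at least $5V/6$ colors. A greedy choice then finds at least $V/60$ disjoint pairs with different $z$-values. By (11), $p=o(1)$.

Finally, the claim applied to $N^\top$ shows that w.h.p. $N$ has no flat left null vector. A nonzero left null vector that is not flat has $y_\nu\ne y_{\nu'}$ for at least a fifth of all pairs. Averaging (12) over pairs gives $p_{\rm sing}\le5p+o(1)=o(1)$. ∎
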